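# Single-Seed Stochastic Kriging for Inadequate Simulation Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic kriging for inadequate simulation models (SK-i) predicts a real system from real observations and the outputs of an imperfect simulator. We ask how many replications it needs under common random numbers as the real data grow. We assume Gaussian fields with known continuous covariances.

For the integrated mean squared error, with noisy real observations at random locations, there is a dichotomy: either one seed is asymptotically as good as knowing the simulator's response surface exactly, or no fixed number of seeds is. Under a doubling condition on the spectrum of the model discrepancy, one seed suffices if and only if the parallel sum of the response and error covariances has a spectral tail that is negligible against that of the discrepancy. If the tail of the error covariance is itself negligible, one seed reaches this accuracy with $1+o(1)$ times the number of runs that a noiseless simulator needs.

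We also treat the worst case over nested designs and linear performance measures, when the discrepancy is no rougher than the response. There, one seed suffices if and only if a certain embedding is compact. If the response and discrepancy covariances are asymptotically proportional, we obtain the exact limiting loss for every number of seeds. Neither criterion involves the variance of the observation errors.

## 1 Introduction

A stochastic simulation model is usually run many times at each design point, and a metamodel such as stochastic kriging (SK) is fitted to the averages (Ankenman et al. 2010). Common random numbers (CRN) are generally found to harm the resulting predictions (Chen et al. 2012). With $n$ common seeds, all design points see the same $n$ error paths, so adding points does not average the errors away. The same obstruction produces the $1/n$ term in the rate for estimating the mean of $n$ random curves (Cai and Yuan 2011).

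Zou and Zhang (2018) changed the target from the simulator to the real system. Their SK-i metamodel adds a discrepancy field, in the manner of Kennedy and O'Hagan (2001), and learns it from real observations. They derived an allocation of independent replications. For two design points and one real observation, they also showed that CRN helps when the observation error is small and hurts when it is large.

Their model suggests a further question. SK-i already uses the real data to correct one unknown function, the discrepancy. If the seed is frozen, the simulation error is a second unknown function. *Can the real data remove it as well, at no cost in accuracy, so that replication becomes unnecessary?* We give necessary and sufficient conditions, assuming throughout that the fields are Gaussian and their parameters known. Let $K$, $D$ and $E$ be the covariances of the response surface, the discrepancy and one error path.

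First, we consider the integrated mean squared error (IMSE), with noisy real observations at random locations. If any fixed number of seeds is asymptotically as good as the exact response surface, then one seed is. Under a doubling condition on the eigenvalues of $D$, this happens exactly when
$$\sum_{i>j}\lambda_i(Q_1)=o\Big(\sum_{i>j}\lambda_i(D)\Big),$$
where $Q_1$ is the parallel sum of $K$ and $E$ (Theorem 1). The errors need not be small or smooth. For instance, if $K$ and $D$ are Matérn covariances of equal smoothness in two or more variables, every continuous additive error covariance qualifies. We also characterize how fast the number of seeds must grow when one is not enough.

Second, we count runs. Suppose that the displayed condition holds with $E$ in place of $Q_1$, and that designs are fixed in advance. Then a budget that lets a noiseless simulator attain full accuracy also suffices for a single seed, after inflation by a factor $1+o(1)$ (Theorem 2). Independent sampling can require polynomially more runs under every allocation.

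Third, we consider the worst case over all linear performance measures and all designs that contain the real locations. The real data may now be exact. When $D$ is dominated by a multiple of $K$, one seed matches a noiseless simulator if and only if the reproducing kernel Hilbert space (RKHS) of $E$ embeds compactly in that of $D$. If $K/D$ has a high-frequency limit $a$, the worst-case MSE ratio for $n$ seeds converges to $1+(1/a+n/e)^{-1}$, where $e$ is the upper high-frequency limit of $E/D$ (Theorem 3).

We use the seed model of Pearce et al. (2022), who note that one seed suffices for *optimizing* a simulator whose error is a constant offset. Multilevel methods share seeds to improve rates for the simulator's own surface (Heinrich and Sindambiwe 1999, Rosenbaum and Staum 2017), but their number of seeds grows. Tuo and Wu (2018) give rates for Kennedy–O'Hagan prediction with a deterministic simulator.

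The closest mathematical work is the theory of asymptotically optimal kriging under a wrong covariance (Stein 1990), which Kirchner and Bolin (2022) characterized by a compactness condition. Theorem 3(i) is an analogue of their result, and its sufficiency part rests on the same mechanism. Theorem 3(ii) gives the value of the loss when compactness fails. Theorems 1 and 2 require no inclusion between the three RKHSs. To our knowledge, no characterization of the number of seeds needed by SK-i was previously available.

In §2 we formulate the model. In §3 we analyze the IMSE and the design of the experiment, and in §4 the worst case. We conclude in §5. Three technical proofs are in the appendices.

## 2 Model Formulation

### 2.1 SK-i with Common Random Numbers

The design space $\mathfrak X\subset\mathbb R^d$ is compact. In SK-i the real response is $Z=\rho Y+\delta$. We take the trends and $\rho\ne0$ as known, subtract the trends, and multiply the simulation outputs by $\rho$. The model becomes
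$$Z=Y+\delta,\qquad y_s(x)=Y(x)+\epsilon_s(x),\qquad z_i=Z(t_i)+\zeta_i,\quad i=1,\dots,\ell .$$
Here $y_s(x)$ is the output of one run at $x$ with seed $s$, and $z_i$ is a real observation.

**Assumption 1.** The fields $Y,\delta,\epsilon_1,\epsilon_2,\dots$ and the errors $\zeta_i$ are independent, centered and Gaussian. The covariances of $Y$, $\delta$ and each $\epsilon_s$ are known continuous functions $K$, $D$ and $E$, and $D$ has infinite rank. The variance $\sigma^2$ of $\zeta_i$ is known and fixed.

The SK-i predictor is the conditional mean of $Z$ given all the data. The *CRN design* $(X,n)$ runs seeds $1,\dots,n$ at every point of a finite set $X$. The average output $\bar y=Y+\bar\epsilon$ is then sufficient, and $\bar\epsilon$ has covariance $E/n$.

For a covariance $A$, let $\mathcal H_A$ be its RKHS, with norm $\|\cdot\|_A$. Write $A\preceq B$ if $B-A$ is a covariance. This holds if and only if $\mathcal H_A\subset\mathcal H_B$ and $\|\cdot\|_B\le\|\cdot\|_A$. Inclusion alone is equivalent to $A\preceq CB$ for some $C$ (Aronszajn 1950). Let $A_X$ be the conditional covariance of a Gaussian field with covariance $A$, given its exact values on $X$.

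Any simulation design leaves a conditional covariance $Q\preceq K$ for $Y$, which is continuous because $K$ is. Let $Q_n$ be this covariance when the paths $y_1,\dots,y_n$ are known everywhere. It is the parallel sum of $K$ and $E/n$, and has the following classical description (cf. Fillmore and Williams 1971).

**Proposition 1.** *The RKHS of $Q_n$ is $\mathcal H_K\cap\mathcal H_E$, with squared norm $\|h\|_K^2+n\|h\|_E^2$. In particular, $Q_1/n\preceq Q_n\preceq Q_1$ and $Q_n\preceq E/n$.*

*Proof.* The map $G\mapsto(\operatorname{Cov}(G,Y(\cdot)),\operatorname{Cov}(G,\bar\epsilon(\cdot)))$ is an isometry from the closed linear span of $Y$ and $\bar\epsilon$ onto $\mathcal H_K\oplus\mathcal H_{E/n}$. The variables orthogonal to every $\bar y(x)$ correspond to the pairs $(h,-h)$. The residual of $Y(x)$ is its projection on this subspace, so it represents the functional $h\mapsto h(x)$ there. ∎

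Without real data, $n$ seeds therefore leave an error covariance of at least $Q_1/n$.

### 2.2 The Integrated MSE

**Assumption 2.** We have $\sigma^2>0$. The locations $t_i$ are drawn independently, and independently of everything else, from a probability measure $\mu$ with support $\mathfrak X$.

Under this assumption, simulation designs may depend on $\ell$ but are fixed before the locations are drawn. Given the simulation outputs, $Z$ has covariance $D+Q$. Let $R_\ell(Q)$ be the MSE of SK-i, integrated against $\mu$ and averaged over the locations. Thus $R_\ell(0)$ corresponds to exact knowledge of $Y$.

A sequence of designs with covariances $Q^{(\ell)}$ is *efficient* if $R_\ell(Q^{(\ell)})/R_\ell(0)\to1$. We say that $n_\ell$ seeds *suffice* if $R_\ell(Q_{n_\ell})/R_\ell(0)\to1$. No design confined to seeds $1,\dots,n$, even an adaptive one, improves on $R_\ell(Q_n)$. By mean-square continuity, the CRN designs $(X,n)$ approach this value as $X$ increases to a dense set.

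We identify a covariance with its integral operator on $L^2(\mu)$, whose eigenvalues are $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$. Put
$$T_m(A)=\sum_{j>m}\lambda_j(A),\qquad \eta=\frac{\sigma^2}{\ell},\qquad \varphi(\lambda)=\frac{\eta\lambda}{\eta+\lambda},\qquad \Psi_\ell(A)=\sum_j\varphi(\lambda_j(A)).$$
Since $D$ has infinite rank, $\eta=o(\Psi_\ell(D))$. The next lemma collects standard inequalities of Ky Fan and Rotfel'd type (see Bhatia 1997).

**Lemma 1.** *On positive trace-class operators, $\Psi_\ell$ is nondecreasing and concave. Moreover,*
$$\tfrac12\min_{m\ge0}\{m\eta+T_m(A)\}\le\Psi_\ell(A)\le\min_{m\ge0}\{m\eta+T_m(A)\},\tag{1}$$
$$\sum_j\varphi\big(\lambda_j(A)+\lambda_j(B)\big)\le\Psi_\ell(A+B)\le\Psi_\ell(A)+\Psi_\ell(B).\tag{2}$$

*Proof.* For $u>0$ we have $\sum_j\min\{\lambda_j(A),u\}=\min_m\{mu+T_m(A)\}$. Taking $u=\eta$ gives (1).

Next, $T_m(A)$ is the minimum of $\operatorname{tr}((I-P)A)$ over orthogonal projections $P$ of rank at most $m$. Hence $T_m$ is nondecreasing and concave, and
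$$T_m(A)+T_m(B)\le T_m(A+B),\qquad T_{m+m'}(A+B)\le T_m(A)+T_{m'}(B).\tag{3}$$
The remaining claims therefore hold with $\min\{\cdot,u\}$ in place of $\varphi$. Integrate them using
$$\varphi(\lambda)=\int_0^\infty\min\{\lambda,u\}\,\frac{2\eta^2}{(\eta+u)^{3}}\,du.\qquad∎$$

**Proposition 2.** *Under Assumptions 1 and 2, there are numbers $\gamma_\ell\to0$ such that, for every covariance $Q\preceq K$,*
$$\Psi_\ell(D+Q)\le R_\ell(Q)\le(1+\gamma_\ell)\,\Psi_\ell(D+Q).$$

The lower bound is due to Opper and Vivarelli (1999). Le Gratiet and Garnier (2015) obtain the same spectral sum as a limit when $\sigma^2$ grows in proportion to $\ell$. We need fixed $\sigma^2$ and uniformity in $Q$, and prove this in Appendix A.

## 3 Analysis of the Integrated MSE

### 3.1 The Number of Seeds

**Assumption 3.** There is $c_0>0$ such that $\lambda_{2j}(D)\ge c_0\lambda_j(D)$ for all $j$.

This holds whenever $\lambda_j(D)$ has the order of a power of $j$ times a power of $\log j$.

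**Proposition 3.** *Under Assumptions 1 and 2, covariances $Q^{(\ell)}\preceq K$ satisfy $R_\ell(Q^{(\ell)})/R_\ell(0)\to1$ if $\Psi_\ell(Q^{(\ell)})=o(\Psi_\ell(D))$. If Assumption 3 also holds, this condition is necessary.*

*Proof.* Write $Q=Q^{(\ell)}$. By Proposition 2, the ratio tends to 1 if and only if
$$\Delta_\ell(Q):=\Psi_\ell(D+Q)-\Psi_\ell(D)=o(\Psi_\ell(D)).\tag{4}$$
Sufficiency follows from the upper bound in (2).

For necessity, let $J(u)=\#\{j:\lambda_j(D)>u\}$ and fix an integer $p\ge1$. Assumption 3 gives $J(\eta)\ge2^pJ(c_0^{-p}\eta)$. Since $\Psi_\ell(D)\ge\eta J(\eta)/2$, we obtain
$$\eta J(c_0^{-p}\eta)\le2^{1-p}\Psi_\ell(D).$$
For $\lambda,\beta\ge0$,
$$\varphi(\lambda+\beta)-\varphi(\lambda)=\frac{\eta^2\beta}{(\eta+\lambda)(\eta+\lambda+\beta)}\ge\Big(\frac{\eta}{\eta+\lambda}\Big)^2\varphi(\beta).$$
Apply this with $\lambda=\lambda_j(D)$ and $\beta=\lambda_j(Q)$ for $j>J(c_0^{-p}\eta)$, and use $\varphi\le\eta$ for the other indices. The lower bound in (2) yields
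$$\Psi_\ell(Q)\le2^{1-p}\Psi_\ell(D)+(1+c_0^{-p})^2\Delta_\ell(Q).$$
Divide by $\Psi_\ell(D)$, let $\ell\to\infty$, and then let $p\to\infty$. ∎

Under Assumption 3, then, efficiency depends only on the eigenvalues of $Q$ and $D$. The alignment of their eigenfunctions is irrelevant.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold.*

*(i) If some fixed number of seeds suffices, then one seed suffices.*

*(ii) Under Assumption 3, $n_\ell$ seeds suffice if and only if $\Psi_\ell(Q_{n_\ell})=o(\Psi_\ell(D))$.*

*(iii) Under Assumption 3, one seed suffices if and only if $T_j(Q_1)=o(T_j(D))$ as $j\to\infty$.*

*Proof.* By Proposition 1 and concavity, $\Delta_\ell(Q_n)\ge\Delta_\ell(Q_1/n)\ge\Delta_\ell(Q_1)/n$. Together with (4), this proves (i). Part (ii) is a case of Proposition 3. For (iii), we show that every fixed continuous covariance $B$ satisfies
$$\Psi_\ell(B)=o(\Psi_\ell(D))\iff T_j(B)=o(T_j(D)).\tag{5}$$

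Assume the right side. Assumption 3 gives $T_{2j}(D)\ge\sum_{i>j}\lambda_{2i}(D)\ge c_0T_j(D)$. Let $m=J(\eta)$, so that $m\to\infty$ and $m\eta+T_m(D)\le2\Psi_\ell(D)$. Fix $p$ and put $m'=\lceil2^{-p}m\rceil$. Then $T_{m'}(D)\le c_0^{-p}T_m(D)$, and (1) gives
$$\Psi_\ell(B)\le m'\eta+T_{m'}(B)\le2^{1-p}\Psi_\ell(D)+\eta+o(\Psi_\ell(D)).$$
Since $p$ is arbitrary and $\eta=o(\Psi_\ell(D))$, the left side of (5) follows.

Assume the left side. For large $j$, choose $\ell$ with $T_j(D)\le j\eta\le2T_j(D)$. Then $\ell\to\infty$ with $j$, and $\Psi_\ell(D)\le3T_j(D)$. By (1), some $m$ satisfies
$$m\eta+T_m(B)\le2\Psi_\ell(B)=o(T_j(D)).$$
This forces $m<j$ for large $j$. Hence $T_j(B)\le T_m(B)=o(T_j(D))$. ∎

Assumption 3 cannot simply be dropped. If $K=E=D$ and $\lambda_j(D)=2^{-j}$, then $Q_1=D/2$. One seed nevertheless suffices, because $\Psi_\ell(3D/2)$ and $\Psi_\ell(D)$ are both asymptotic to $\eta\log_2(1/\eta)$.

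### 3.2 Experiment Design

Theorem 1 places no limit on the number of design points. We now show that, when $E$ itself has a negligible tail, saving seeds requires asymptotically no extra points. We use the continuous form of a volume sampling bound of Guruswami and Sinop (2012); see also Belhadji et al. (2020). Appendix B recalls the proof.

**Lemma 2.** *For a continuous covariance $A$ and integers $k\ge r\ge0$, some set $X$ of at most $k$ points satisfies*
$$\operatorname{tr}A_X\le\frac{k+1}{k+1-r}\,T_r(A).$$

**Theorem 2.** *Suppose that Assumptions 1–3 hold and $T_j(E)=o(T_j(D))$. Suppose that evaluating $Y$ without error on sets $X_\ell$ of $k_\ell$ points is efficient. Then there are sets $X'_\ell$ of at most $(1+o(1))k_\ell$ points for which the single-seed designs $(X'_\ell,1)$ are efficient.*

*Proof.* For any finite $X'$, let $\hat y_1$ be the conditional mean of $y_1$ given its values on $X'$. Since $Y-\hat y_1=(y_1-\hat y_1)-\epsilon_1$, the design $(X',1)$ has $Q\preceq2(K+E)_{X'}+2E$. Lemma 1 gives
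$$\Psi_\ell(Q)\le2\operatorname{tr}(K+E)_{X'}+2\Psi_\ell(E).\tag{6}$$

Write $X=X_\ell$, $k=k_\ell$ and $\Psi=\Psi_\ell(D)$. Proposition 3 gives $\Psi_\ell(K_X)=o(\Psi)$, and (5) gives $\Psi_\ell(E)=o(\Psi)$. By Lemma 1 and $\eta=o(\Psi)$, there are integers $m=m_\ell\ge0$ and positive numbers $\kappa=\kappa_\ell\to0$ such that
$$(m+1)\eta+T_m(K_X+E)\le\kappa^2\Psi.$$
Note that $K-K_X$ has rank at most $k$. For each $\ell$ we distinguish two cases.

If $k\eta\le\kappa\Psi$, take $X'_\ell=\emptyset$. Then $Q=K$, and $\Psi_\ell(K)\le k\eta+\Psi_\ell(K_X)=o(\Psi)$.

If $k\eta>\kappa\Psi$, then $m+1<\kappa k$. Put $r=k+m$ and $k'=\lceil(1+\kappa)r\rceil$, so that $k'\le(1+\kappa)^2k$. By (3), $T_r(K+E)\le\kappa^2\Psi$. Lemma 2 supplies a set $X'_\ell$ of at most $k'$ points with
$$\operatorname{tr}(K+E)_{X'_\ell}\le(1+1/\kappa)\kappa^2\Psi=o(\Psi).$$
By (6), again $\Psi_\ell(Q)=o(\Psi)$.

Proposition 3 completes the proof. ∎

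### 3.3 Illustration

In the first two corollaries, $\mathfrak X=[0,1]^d$ and $\mu$ is uniform. For a Matérn covariance $A$ with smoothness $\nu_A$, put $p_A=1+2\nu_A/d$. We use the following standard facts (Wendland 2005, Edmunds and Triebel 1996).

- The space $\mathcal H_A$ is the Sobolev space $H^{\nu_A+d/2}(\mathfrak X)$, with an equivalent norm.
- The Kolmogorov $j$-width in $L^2$ of the unit ball of $H^s([0,1]^d)$ has order $j^{-s/d}$.
- For any continuous covariance $B$, the $j$-width of the unit ball of $\mathcal H_B$ is $\lambda_{j+1}(B)^{1/2}$.

Hence $\lambda_j(A)\asymp j^{-p_A}$ and $\Psi_\ell(A)\asymp\ell^{1/p_A-1}$. In particular, a Matérn $D$ satisfies Assumption 3. If $\nu_K>\nu_D$, Proposition 3 shows that the empty design is already efficient.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold and that $K,D,E$ are Matérn with $\nu_K\le\nu_D$.*

*(i) $n_\ell$ seeds suffice if and only if $n_\ell\,\ell^{-2(\nu_D-\nu_E)/(2\nu_D+d)}\to\infty$. In particular, one seed suffices if and only if $\nu_E>\nu_D$.*

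*(ii) Let $\nu_E>\nu_D$ and $k^*_\ell=\ell^{(1-1/p_D)/(p_K-1)}$. Efficient single-seed designs with at most $N_\ell$ runs exist whenever $N_\ell/k^*_\ell\to\infty$. Efficient designs with $N_\ell$ independent runs must have $N_\ell/(k_\ell^*)^{p_K}\to\infty$.*

*Proof.* (i) We have $\Psi_\ell(Q_n)\le\Psi_\ell(E/n)\lesssim\ell^{-1}(\ell/n)^{1/p_E}$. This is $o(\Psi_\ell(D))$ when $n\ell^{p_E/p_D-1}\to\infty$, which is the stated condition.

For the converse, let $j=m^d$, and let $S_j$ be spanned by the functions $\prod_i\cos(\pi k_ix_i)$ with $0\le k_i<m$. Bernstein's inequality gives $\|h\|_A^2\lesssim j^{p_A}\|h\|_{L^2}^2$ on $S_j$, for $A=K,E$. By Proposition 1 and the max–min principle,
$$\lambda_j(Q_n)\gtrsim(j^{p_K}+nj^{p_E})^{-1}.$$
Taking $j\asymp\ell^{1/p_D}$ gives
$$\Psi_\ell(Q_n)\gtrsim\frac{j}{\ell+j^{p_K}+nj^{p_E}}\gtrsim\frac{\Psi_\ell(D)}{1+n\ell^{p_E/p_D-1}}.$$
Now apply Theorem 1(ii).

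(ii) Write $N=N_\ell$. Lemma 2 with $r=\lfloor N/2\rfloor$ gives a set $X$ with $\operatorname{tr}(K+E)_X\lesssim N^{1-p_K}=o(\Psi_\ell(D))$. The first claim follows from (6).

For independent runs at $x_1,\dots,x_N$, the argument of Proposition 1 gives $\|h\|_Q^2=\|h\|_K^2+\sum_ih(x_i)^2/v$, where $v=E(x,x)$. The normalized cosines are bounded by $2^{d/2}$, so the second quadratic form has trace at most $2^dNj/v$ on $S_j$. It is therefore $O(N)\|h\|_{L^2}^2$ on a subspace of dimension at least $j/2$. Taking $j\asymp(\ell+N)^{1/p_K}$ yields
$$\Psi_\ell(Q)\gtrsim(\ell+N)^{1/p_K-1}.$$
Efficiency thus forces $(\ell+N)/(k_\ell^*)^{p_K}\to\infty$. Since $(k_\ell^*)^{p_K}\ge\ell$, the second claim follows. ∎

For example, take $d=1$, $\nu_K=3/2$, $\nu_D=5/2$ and $\nu_E>5/2$. One seed is efficient with any budget $N\gg\ell^{5/18}$. Independent sampling requires $N\gg\ell^{10/9}$, however the replications are allocated.

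Rough errors can also be harmless, because Theorem 1 sees only the intersection $\mathcal H_K\cap\mathcal H_E$.

**Corollary 2.** *Suppose that Assumptions 1 and 2 hold and that $K$ and $D$ are Matérn. Let $E$ be a finite sum of arbitrary continuous covariances, each depending on at most $q\ge1$ of the $d$ design variables. If $(2\nu_K+d)/q>(2\nu_D+d)/d$, then one seed suffices. When $\nu_K=\nu_D$, this covers every $q<d$.*

*Proof.* Each $h\in\mathcal H_E$ is a sum of functions of at most $q$ variables, so its ANOVA terms of order above $q$ vanish. Hence $h$ is a fixed linear combination of its marginals $h_u$ with $|u|\le q$, where $h_u$ integrates out the variables outside $u$.

Let $s=\nu_K+d/2$. Marginalization is bounded from $H^s([0,1]^d)$ to $H^s([0,1]^{|u|})$. This follows from Jensen's inequality for integer orders and by interpolation otherwise. Approximating each marginal separately shows that the unit ball of $\mathcal H_{Q_1}$ has $j$-width $O(j^{-s/q})$. Thus $\lambda_j(Q_1)=O(j^{-2s/q})=o(\lambda_j(D))$, and Theorem 1(iii) applies. ∎

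Finally, we consider the error model of Zou and Zhang (2018). In it, runs with the same seed have a constant correlation $\omega\in[0,1]$ between distinct points.

**Corollary 3.** *Suppose that Assumptions 1 and 2 hold, except that the simulation errors follow the constant-correlation model, with arbitrary variances. Then the IMSE of a CRN design is $1+o(1)$ times its IMSE under independent errors with variances multiplied by $1-\omega$. The $o(1)$ is uniform in the design, the variances and $\omega$.*

*Proof.* The averaged errors consist of one scalar Gaussian shock, scaled at each point, plus independent errors with the reduced variances. Revealing the shock changes $Q$ to the covariance $Q'$ of the independent model, and $Q-Q'$ is positive with rank at most one. By Lemma 1,
$$\Psi_\ell(D+Q')\le\Psi_\ell(D+Q)\le\Psi_\ell(D+Q')+\eta.$$
Apply Proposition 2 and $\eta=o(\Psi_\ell(D))$. ∎

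In their model, therefore, any relative increase in IMSE caused by CRN vanishes as the real data grow, however large $\sigma^2$ is.

## 4 Effect of Common Random Numbers in the Worst Case

An average can hide large losses for particular predictions, such as the difference between two system designs. We now compare $n$ seeds with a noiseless simulator at the same design points, uniformly over designs and targets.

### 4.1 The Limiting Loss

**Assumption 4.** The covariances $K$ and $D$ are strictly positive definite, and $D\preceq CK$ for some $C$. We allow $\sigma^2\ge0$. The real locations are deterministic, and the number of them in each nonempty relatively open subset of $\mathfrak X$ tends to infinity.

For a finitely supported signed measure $f$ with weights $f_i$ at points $x_i$, write
$$\langle f,h\rangle=\sum_if_ih(x_i),\qquad Af=\sum_if_iA(\cdot,x_i),\qquad A[f]=\langle f,Af\rangle.$$
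Let $\mathrm{MSE}_n(f;X)$ be the MSE of SK-i for $\langle f,Z\rangle$ under the CRN design $(X,n)$, where $n=\infty$ means noiseless outputs. Let $\mathcal T_\ell=\{t_1,\dots,t_\ell\}$. As in Zou and Zhang (2018), we consider nested designs $X\supset\mathcal T_\ell$. Define
$$\Lambda_\ell(n)=\sup_{X\supset\mathcal T_\ell}\ \sup_{f:\ \mathrm{MSE}_\infty(f;X)>0}\ \frac{\mathrm{MSE}_n(f;X)}{\mathrm{MSE}_\infty(f;X)}\ \ge1 .$$

Call a sequence $(f_m)$ *$A$-null* if $A[f_m]$ is bounded and $Af_m\to0$ pointwise. Equivalently, $\langle f_m,h\rangle\to0$ for every $h\in\mathcal H_A$. Such sequences play the role of high frequencies. Since $\mathcal H_D\subset\mathcal H_K$, every $K$-null sequence is $D$-null. Put
$$e=\sup\Big\{\limsup_mE[f_m]:\ (f_m)\text{ is $D$-null and }D[f_m]\le1\Big\}\in[0,\infty].$$

If $\mathcal H_E\not\subset\mathcal H_D$, there are $f_m$ with $D[f_m]\to0$ and $E[f_m]\to\infty$, so $e=\infty$. Otherwise the embedding is bounded, and its adjoint maps $Df$ to $Ef$. Therefore $e=0$ if and only if $\mathcal H_E$ embeds compactly in $\mathcal H_D$.

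We write $K/D\to a\in(0,\infty]$ if $K[f_m]\to a$ for every $D$-null sequence with $D[f_m]=1$. This implies
$$\begin{aligned}K[f_m]-aD[f_m]&\to0&&\text{for $D$-null sequences, if }a<\infty,\\ D[f_m]-K[f_m]/a&\to0&&\text{for $K$-null sequences.}\end{aligned}\tag{7}$$
Indeed, passing to subsequences and rescaling settles every case except $D[f_m]\to0$ with $a<\infty$. In that case, take a $D$-orthonormal sequence $(f'_m)$, which is $D$-null. Then $K[f_m']$ and $K[f'_m\pm f_m]$ all tend to $a$, and the parallelogram law gives $K[f_m]\to0$.

**Theorem 3.** *Suppose that Assumptions 1 and 4 hold, and fix $n\ge1$.*

*(i) $\Lambda_\ell(n)\to1$ if and only if $\mathcal H_E$ embeds compactly in $\mathcal H_D$. In that case the limit is also attained by the predictor that treats $\bar y$ as noiseless.*

*(ii) If $K/D\to a$, then, with the conventions $1/0=\infty$ and $1/\infty=0$,*
$$\lim_{\ell\to\infty}\Lambda_\ell(n)=1+\Big(\frac1a+\frac ne\Big)^{-1}.$$

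*Proof.* We prove the upper bounds here and the lower bounds in Appendix C.

Take any sequence of nested designs and targets with $\mathrm{MSE}_\infty(f;X)=1$, suppressing the index $\ell$. Write the noiseless predictor as $\langle b,Y\rangle+\sum_ic_iz_i$, with $b$ supported on $X$. Let $c$ be the measure with weights $c_i$ at $t_i$, and put $g=f-c$ and $r=g-b$. The prediction error is $\langle r,Y\rangle+\langle g,\delta\rangle-\sum_ic_i\zeta_i$, so
$$K[r]+D[g]+\sigma^2\sum_ic_i^2=1.$$

This error is orthogonal to the data. Hence $Kr=0$ on $X$, and $(Dg)(t_i)=\sigma^2c_i$ for each $i$. In particular, $\sum_i(Dg)(t_i)^2\le\sigma^2$. The functions $Kr$ and $Dg$ lie in the unit balls of $\mathcal H_K$ and $\mathcal H_D$, which are equicontinuous. By Assumption 4, both tend to zero pointwise. So $r$ is $K$-null, and $g$ and $b=g-r$ are $D$-null.

With the noisy outputs, consider the predictor $\theta\langle b,\bar y\rangle+\sum_ic_iz_i$. Since $\langle b,Kr\rangle=0$, its MSE is
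$$1+(1-\theta)^2K[b]+\theta^2E[b]/n.\tag{8}$$
If $e=0$, then $E[b]\to0$, and the choice $\theta=1$ proves sufficiency in (i).

Now suppose that $K/D\to a$. If $a=\infty$, then (7) gives $D[r]\to0$, so $\limsup D[b]\le1$. With $\theta=1$, the upper limit of (8) is at most $1+e/n$.

If $a<\infty$, then $K[b]=K[g]-K[r]\le a+o(1)$ by (7). Applying (7) to $b$ gives $\limsup D[b]\le1$, and so $\limsup E[b]\le e$. Minimizing $(1-\theta)^2a+\theta^2e/n$ over $\theta$, with $\theta=0$ if $e=\infty$, gives the upper bound in (ii). ∎

Exact values of $Y$ on $X$ are at least as informative as any collection of runs on $X$. So under the compactness condition, one run per point with a single seed is asymptotically as good as any allocation of any number of replications to the same points. The predictor that achieves this does not use $E$.

### 4.2 Illustration

Let the three covariances be Matérn on $[0,1]^d$, with $\nu_K\le\nu_D$ and spectral densities $S_K,S_D,S_E$. Sinusoids belong to $\mathcal H_D$, with norms that are locally bounded in the frequency. Hence the Fourier transforms of a $D$-null sequence tend to zero boundedly on bounded sets. Since $A[f]=\int|\hat f|^2S_A$, the constants $a$ and $e$ are the limits of $S_K/S_D$ and $S_E/S_D$ at infinity.

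For exponential covariances $\tau_A^2\exp(-\theta_A\|x-x'\|)$, this gives
$$\lim_{\ell\to\infty}\Lambda_\ell(n)=1+\Big(\frac{\tau_D^2\theta_D}{\tau_K^2\theta_K}+n\,\frac{\tau_D^2\theta_D}{\tau_E^2\theta_E}\Big)^{-1}.$$
With $a=10$ and $e=1$, the limiting ratio is $1.91$ for one seed and $1.10$ for ten.

The average and worst-case criteria can disagree. Take the setting of Zou and Zhang (2018, §6.2), in which $K=D$ is a squared exponential covariance on $[0,1]$, and let $\omega=1$. Then $E$ is constant, and one seed suffices for the IMSE by Proposition 3. However, nonzero constants do not belong to $\mathcal H_D$ (Minh 2010). Thus $e=\infty$ and $a=1$, and $\Lambda_\ell(n)\to2$ for every fixed $n$.

## 5 Conclusions

The real data that correct an inadequate simulator can also remove the error of a frozen seed. Under the stated conditions, whether they do so at no asymptotic cost is decided by a comparison of spectral tails for the IMSE, and by a compact embedding for the worst case. The observation variance, which governs the two-point model of Zou and Zhang, enters neither criterion. The criteria also identify when replication is indispensable. For example, with Matérn covariances, the number of seeds must grow polynomially if both the response and the errors are rougher than the discrepancy.

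Our results treat $\rho$, the trends and the covariances as known. Extending them to the predictor with maximum likelihood estimates plugged in remains open.

## Appendix A. Proof of Proposition 2

The leave-one-out step below is standard in ridge regression; see Mourtada and Rosasco (2022).

Let $A=D+Q$ and $a_x=A(\cdot,x)\in\mathcal H_A$. Put $G_\ell=\sum_{i\le\ell}a_{t_i}\otimes a_{t_i}$ and $G=\int a_x\otimes a_x\,d\mu(x)$. The nonzero eigenvalues of $G$ are those of $A$. The conditional variance of $Z(x)$ is
$$v_\ell(x)=\sigma^2\big\langle a_x,(\sigma^2+G_\ell)^{-1}a_x\big\rangle_A .$$
Thus $R_\ell(Q)=\mathbb E\,v$, where $v=v_\ell(t_{\ell+1})$ and $t_{\ell+1}$ is a further independent location. The displayed expression is convex in $G_\ell$, so Jensen's inequality gives
$$R_\ell(Q)\ge\sigma^2\operatorname{tr}\big(G(\sigma^2+\ell G)^{-1}\big)=\Psi_\ell(A).$$

For the upper bound, the Sherman–Morrison formula, exchangeability and the concavity in Lemma 1 give
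$$\mathbb E\frac{\sigma^2v}{\sigma^2+v}=\frac{\sigma^2}{\ell+1}\,\mathbb E\operatorname{tr}\big(G_{\ell+1}(\sigma^2+G_{\ell+1})^{-1}\big)\le\Psi_{\ell+1}(A)\le\Psi_\ell(A).\tag{9}$$

Let $V_m$ be the maximum over $x$ of the conditional variance of $Z(x)$ given only $z_1,\dots,z_m$. It does not depend on $Q$, and $v\le V_m$ for $m\le\ell$. Almost surely, every nonempty open set receives infinitely many locations. Averaging nearby observations then shows that this conditional variance decreases to zero at every $x$. By Dini's theorem and dominated convergence, $\mathbb E V_m\to0$.

From (9) we obtain the two bounds
$$R_\ell(Q)\le(1+V_0/\sigma^2)\Psi_\ell(A),\qquad R_\ell(Q)\le\Psi_\ell(A)+\mathbb E v^2/\sigma^2.$$
Let $m=\lfloor\ell/2\rfloor$. Bound one factor of $v^2$ by $V_m$. Bound the other by the conditional variance at $t_{\ell+1}$, for the covariance $A$, that uses only the locations $t_{m+1},\dots,t_\ell$. These two bounds are independent, so
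$$\mathbb E v^2\le\mathbb E V_m\cdot R_{\ell-m}(Q)\le2(1+V_0/\sigma^2)\,\mathbb E V_m\cdot\Psi_\ell(A),$$
where we used $\Psi_{\ell-m}\le2\Psi_\ell$. The proposition follows with $\gamma_\ell=2\sigma^{-2}(1+V_0/\sigma^2)\,\mathbb E V_{\lfloor\ell/2\rfloor}$. ∎

## Appendix B. Proof of Lemma 2

If $A$ has rank at most $k$, some set of at most $k$ points has $A_X=0$. Otherwise, let $\pi_k>0$ be the $k$th elementary symmetric function of the eigenvalues of $A$. Fredholm's formula states that
$$\int\det[A(x_i,x_j)]_{i,j\le k}\,d\mu^k=k!\,\pi_k.$$
Adding a point $x$ to $X=\{x_1,\dots,x_k\}$ multiplies the determinant by $A_X(x,x)$. So if $X$ is drawn with density proportional to the determinant, then
$$\mathbb E\operatorname{tr}A_X=(k+1)\,\pi_{k+1}/\pi_k.$$
Every set of $k+1$ indices contains at least $k+1-r$ indices larger than $r$. Hence $(k+1-r)\pi_{k+1}\le\pi_kT_r(A)$, which proves the lemma. ∎

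## Appendix C. Proof of the Lower Bounds in Theorem 3

The bounds hold for each fixed $\ell$. Write $\mathcal T=\mathcal T_\ell$. We may assume that $e>0$. For a finite set $S$ and $A\in\{K,D\}$, let
$$\|h\|_{A,S}=\sup\{\langle f,h\rangle:\ f\text{ is supported on }S,\ A[f]\le1\}.$$
A function $h$ belongs to $\mathcal H_A$ if and only if these quantities are bounded over $S$.

**Step 1: a bound for each test function.** We claim that, for $h\in\mathcal H_E$ with $\|h\|_E=1$ and for finite $X\supset\mathcal T$,
$$\Lambda_\ell(n)\ge1+\frac{\|h\|_{D,X}^2-\|h\|_{D,\mathcal T}^2}{\|h\|_{K,X}^2+n+\|h\|_{D,\mathcal T}^2}.\tag{10}$$
We may assume that the numerator is positive. Let $f_S$ be the measure on $S$ with $Df_S=h$ on $S$, and put $f=f_X-f_{\mathcal T}$. Then $Df=0$ on $\mathcal T$, and both $\langle f,h\rangle$ and $D[f]$ equal the numerator.

With noiseless outputs, $\langle f,Y\rangle$ is known and $\langle f,\delta\rangle$ is independent of the data. So $\mathrm{MSE}_\infty(f;X)=D[f]$.

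With $n$ seeds, consider a linear predictor with weights $b$ on $X$ and $c$ on $\mathcal T$. Since $D[f-c]=D[f]+D[c]$, its MSE is at least $D[f]+W$, where
$$W=K[f-b-c]+E[b]/n+D[c].$$
Split $f=(f-b-c)+b+c$. The Cauchy–Schwarz inequality gives
$$D[f]^2=\langle f,h\rangle^2\le W\big(\|h\|_{K,X}^2+n+\|h\|_{D,\mathcal T}^2\big),$$
which proves (10).

**Step 2: the test functions.** Fix $0<e'<e$. We construct unit vectors $h_m\in\mathcal H_E$ and finite sets $X_m\supset\mathcal T$, with fill distance tending to zero, such that $M_m=\|h_m\|_{D,X_m}$ satisfies
$$M_m^2\ge e',\qquad \sup_x|h_m(x)|=o(M_m).\tag{11}$$

If $\mathcal H_E\not\subset\mathcal H_D$, let every $h_m$ be one fixed unit vector outside $\mathcal H_D$, and choose the sets so that $M_m\to\infty$.

Otherwise, take a $D$-null sequence with $D[f_m]\le1$ and $E[f_m]\ge e'$. Put $h_m=Ef_m/E[f_m]^{1/2}$, and let $X_m$ contain the support of $f_m$. Then $M_m\ge\langle f_m,h_m\rangle\ge\sqrt{e'}$. Since $E(\cdot,x)\in\mathcal H_D$, we have $h_m\to0$ pointwise, and uniformly by equicontinuity.

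In both cases, (11) gives $\|h_m\|_{D,\mathcal T}=o(M_m)$. Let
$$L=\limsup_m\frac{\|h_m\|_{K,X_m}^2}{M_m^2}.$$
Then (10) yields
$$\Lambda_\ell(n)\ge1+(L+n/e')^{-1}.\tag{12}$$
Because $D\preceq CK$, we have $L\le C$. This proves necessity in part (i).

**Step 3: $L\le1/a$ when $K/D\to a$.** Suppose that $L>0$, and pass to a subsequence along which the ratio converges to $L$. Let $g_m$ be the measure on $X_m$ with $Kg_m=h_m/\|h_m\|_{K,X_m}$ on $X_m$. Then $K[g_m]=1$. By (11), $Kg_m\to0$ uniformly on $X_m$, and hence everywhere by equicontinuity. So $(g_m)$ is $K$-null, and (7) gives $D[g_m]\to1/a$. Finally,
$$\|h_m\|_{K,X_m}^2=\langle g_m,h_m\rangle^2\le D[g_m]\,M_m^2,$$
so $L\le1/a$. Substituting this in (12) and letting $e'\uparrow e$ proves the lower bound in part (ii). ∎
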